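\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{The Regret of the Online Riccati Algorithm\\ Can Be Exponential in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online Riccati algorithm of Akbari, Gharesifard and Linder controls a known linear system under changing quadratic costs, and has regret $O(\log T)$ when its iterates are bounded. We show that the constant in this bound is exponential in the state dimension $n$ in the worst case. Let the cost matrices have eigenvalues at least $\mu$ and trace at most $\sigma$, and put $\chi=\sigma/(n\mu)$. On the plant $x_{t+1}=\frac12x_t+u_t+w_t$ with standard Gaussian noise, for $n\ge2$, $\chi\ge10^6$ and $T\ge n+2$, the worst-case regret lies between $\sigma(\chi/10^5)^{n-1}$ and $100nT\sigma\chi^{n-1}$. This holds although the iterates are polynomially bounded, and it remains true if the Riccati equation is solved exactly in every round. On a second stable plant, with weak actuators and $\chi\ge16$, the iterates themselves reach $\mu(\chi/16)^{n-1}$, while the exact Riccati solutions have norm at most $4\mu/3$. This exponent is also sharp.
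\end{abstract}

\section{Introduction}

A natural way to act under unknown future costs is to optimize against the average of the costs seen so far. In online optimization this rule is called \emph{follow the leader}, and it has logarithmic regret for Lipschitz, strongly convex losses. In a control problem each decision also moves the state, so a sequence of individually good policies need not be good. This paper measures how much is lost in this way.

We work in the online linear quadratic setting of Cohen et al.~\cite{Cohen}, where the plant is known and the cost matrices are revealed after each action. They obtain regret $O(\sqrt T)$ with polynomial dependence on the problem parameters. Polylogarithmic regret for strongly convex costs was obtained with disturbance-feedback controllers in~\cite{AHS,Sim}. For tracking problems, in which the feedback matrix stays fixed, follow the leader has regret $O(\log^2T)$~\cite{ABK}.

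Akbari, Gharesifard and Linder~\cite{AGL} apply one Newton--Hewer step~\cite{Hewer} per round to the averaged costs. They prove an $O(\log T)$ bound under the assumption that the resulting value matrices $P_t$ are uniformly bounded. They verify the assumption for scalar plants and ask for an extension to higher dimensions, where the lack of monotonicity shown in~\cite{AGL2} is an obstacle. Their explicit bound contains two quantities that are not estimated in terms of the problem data. One is the bound on $P_t$. The other is the largest gap between the actual and the steady-state covariance during an initial period. One might hope to show that both are polynomial. We prove that neither is.

The exponential lower bounds for online control that we know of concern unknown dynamics, either without a stabilizing controller~\cite{CH} or with a large controllability index~\cite{Tsiamis}. For known dynamics, lower bounds such as those of~\cite{Xu} for convex costs are polynomial. Those results apply to all algorithms. Ours apply to the algorithm of~\cite{AGL} and its relatives, on known plants for which the zero input already has a small cost.

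Three ingredients of our proofs have earlier sources. It is classical that switching among stable systems can cause instability~\cite{LM}, and the algorithms of~\cite{Cohen} use slow updates or resets to control switching. The difficulty here is that the adversary cannot choose the gains and can only add positive matrices to a running sum. Revealing one coordinate per round is a standard device in optimization lower bounds~\cite{Nesterov}. Our upper bounds adapt the determinant potential of~\cite{HAK,APS}.

\medskip\noindent{\bf Contributions.}
Let $\mu$, $\sigma$ and $\chi$ be as in the abstract.
\begin{enumerate}
\item On the plant $A=\frac12I$, $B=I$, for $\chi\ge10^6$ and $n+2\le T\le2^n$, the worst-case regret is $\sigma\,\Theta(\chi)^{n-1}$ (Theorem~\ref{thm:main}). This holds for every stable initial gain and any number of Newton--Hewer steps per round. For every fixed $\chi>1$, the regret is exponential in $n$ (Corollary~\ref{cor}). The Riccati difference update fails in the same way (Remark~\ref{rem:other}).
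\item On a delay line with weak actuators, with $\ell$ steps per round and $\chi\ge16^\ell$, the iterates reach $\mu(\chi/16^\ell)^{\lfloor(n-1)/\ell\rfloor}$ (Theorem~\ref{thm:newton}). Hence any extension of the scalar bound of~\cite{AGL} must be exponential in $n$. On this plant a single Newton--Hewer step is exponentially worse than an exact solve.
\item For every stabilizable plant with $m$ inputs, we bound the iterates, and the cost over polynomial horizons, by a polynomial in the parameters raised to the power $n+m$ (Proposition~\ref{prop:upper}).
\end{enumerate}
The exponent $n-1$ is exact on the first plant, and on the second when $\ell=1$. We do not determine the largest exponent over all plants, and we have not optimized the numerical constants.

\medskip\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the positive semidefinite order. The standard basis vectors are $e_1,e_2,\dots$.

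\section{Problem Formulation}

\subsection{Problem Setting}
The plant has state $x_t\in\real^n$ and input $u_t\in\real^m$, and evolves by
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\]
with independent $w_t\sim\mathcal N(0,I)$. A gain $K$ is \emph{stable} if $A-BK$ has spectral radius less than one. In round $t$ the controller applies $u_t=-K_tx_t$, then sees $(Q_t,R_t)$, and pays
\[
J_t=\E\big[x_t^\top Q_tx_t+u_t^\top R_tu_t\big].
\]
The cost sequence is fixed in advance. Let $J_t(K)$ be the cost in round $t$ when the gain $K$ is used from the start. The regret is
\[
\Reg(T)=\sum_{t=1}^TJ_t-\inf_{K\text{ stable}}\sum_{t=1}^TJ_t(K).
\]
We write $A_t=A-BK_t$ and $X_t=\E[x_tx_t^\top]$. The standing assumption is that of~\cite{AGL}.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable. For all $t$, we have $Q_t\succeq\mu I$, $R_t\succeq\mu I$, $\Tr Q_t\le\sigma$ and $\Tr R_t\le\sigma$, where $\mu>0$.
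\end{assumption}

We call such costs \emph{admissible}, and define
\[
\chi=\frac{\sigma}{n\mu}\ge1,\qquad c=\frac\sigma\mu-n=n(\chi-1).
\]

\subsection{The Newton--Hewer Step}
Fix $\tau\ge0$ and put $N_t=\tau+t$. The averaged costs are
\begin{equation}\label{eq:avg}
\bar Q_t=\frac1{N_t}\Big(\tau\mu I+\sum_{s\le t}Q_s\Big),\qquad
\bar R_t=\frac1{N_t}\Big(\tau\mu I+\sum_{s\le t}R_s\Big).
\end{equation}
They are again admissible. In~\cite{AGL}, $\tau=0$; we allow $\tau>0$ to see how much damping helps. For $P\succeq0$ let
\begin{align*}
\cL_t(K,P)&=\bar Q_t+K^\top\bar R_tK+(A-BK)^\top P(A-BK),\\
\cG_t(P)&=(\bar R_t+B^\top PB)^{-1}B^\top PA,\qquad \cT_t(P)=\cL_t(\cG_t(P),P).
\end{align*}
The input $u=-\cG_t(P)y$ minimizes $\|u\|_{\bar R_t}^2+\|Ay+Bu\|_P^2$. Hence
\begin{equation}\label{eq:min}
\cT_t(P)\preceq\cL_t(K,P)\quad\text{for every }K.
\end{equation}
For stable $K$, the solution of $P=\cL_t(K,P)$ is
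\[
\cV_t(K)=\sum_{i\ge0}\big((A-BK)^i\big)^\top(\bar Q_t+K^\top\bar R_tK)(A-BK)^i.
\]
A \emph{Newton--Hewer step} computes $P=\cV_t(K)$ and then $K'=\cG_t(P)$. The gain $K'$ is stable, and
\begin{equation}\label{eq:hewer}
\cV_t(K')\preceq\cT_t(P)\preceq P.
\end{equation}
Indeed, \eqref{eq:min} gives the second inequality, which is a strict Lyapunov inequality for $A-BK'$. Iterating the monotone map $\cL_t(K',\cdot)$ gives the first. With $t$ fixed, repeated steps converge to the stabilizing solution $P_t^\star$ of the Riccati equation $P=\cT_t(P)$~\cite{Hewer}. In particular, $P_t^\star\preceq\cV_t(K)$ for every stable $K$.

\section{Growth of the Averaged Costs}

Let $M_t$ stand for $Q_t$ or $R_t$, and let $d$ be its dimension. For $t\ge2$, let $\beta_t^M$ be the least $\beta\ge1$ such that $\bar M_t\preceq\beta\bar M_{t-1}$. Put $\beta_t=\max\{\beta_t^Q,\beta_t^R\}$, and $\beta_t=1$ for $t\le1$. By \eqref{eq:avg},
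\begin{equation}\label{eq:beta}
\beta_t\le\min\Big\{\frac\sigma\mu,\ 1+\frac{\sigma}{\mu N_{t-1}}\Big\}\qquad(t\ge2).
\end{equation}
Our upper bounds rest on the following estimate for products of these ratios.

\begin{lemma}\label{lem:growth}
For all $s\ge1$, $k\ge0$ and $0<\delta\le1$,
\[
\prod_{t=s+1}^{s+k}\beta_t^M
\le \frac{e^{\delta(k+1)}}{\delta^d}\,\det\Big(\frac{\bar M_{s+k}}\mu\Big)\min\Big\{1,\frac{(k+1)\mu}{\|\bar M_s\|}\Big\}
\le e^{\delta(k+1)}\Big(\frac{\sigma}{\delta d\mu}\Big)^d.
\]
\end{lemma}

\begin{proof}
Scale so that $\mu=1$. Let $E_t=M_t-I\succeq0$ and $F_t=\sum_{i\le t}E_i$. Then $\bar M_t=I+F_t/N_t\preceq\bar M_{t-1}+E_t/N_{t-1}$, so
\[
\beta_t^M\le1+\lambda_{\max}\big((N_{t-1}I+F_{t-1})^{-1}E_t\big).
\]
Put $b=\delta N_{s+k}$, $H_t=I+F_t/b$ and $\theta_t=\max\{1,b/N_{t-1}\}$. Since $\theta_t(N_{t-1}I+F_{t-1})\succeq bH_{t-1}$, we get
\[
\beta_t^M\le\theta_t\big(1+\lambda_{\max}(H_{t-1}^{-1}E_t/b)\big)\le\theta_t\frac{\det H_t}{\det H_{t-1}}.
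\]
For $t=s+j$ with $1\le j\le k$, the inequality $N_s\ge1$ gives $b/N_{t-1}\le\delta(k+1)/j$. Therefore
\[
\prod_{t=s+1}^{s+k}\theta_t\le\max_{i\ge0}\frac{(\delta(k+1))^i}{i!}\le e^{\delta(k+1)}.
\]
The determinants telescope. At one end, $H_{s+k}\preceq\bar M_{s+k}/\delta$. At the other, $H_s\succeq I$ and $b\le(k+1)N_s$, so
\[
\det H_s\ge\|H_s\|\ge\max\{1,\|\bar M_s\|/(k+1)\}.
\]
This proves the first inequality. The second follows from the arithmetic--geometric mean inequality.
\end{proof}

\section{The Online Riccati Algorithm}

Algorithm~\ref{alg} takes $\ell_t\in\{1,2,\dots,\infty\}$ Newton--Hewer steps in round $t$. The number $\ell_t$ may depend on the costs seen so far, but not on the noise. The choice $\ell_t=\infty$ means $P_t=P_t^\star$. With $\tau=0$ and this choice in every round, the algorithm is follow the leader.

\begin{algorithm}[h]
\caption{Online Riccati update with $\ell_t$ steps per round}\label{alg}
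\begin{algorithmic}[1]
\REQUIRE $A$, $B$, a stable gain $K_1$, a weight $\tau\ge0$
\FOR{$t=1,2,\dots$}
\STATE apply $u_t=-K_tx_t$, observe $(Q_t,R_t)$, and form the averages \eqref{eq:avg}
\STATE set $K\leftarrow K_t$, and repeat $\ell_t$ times: $P\leftarrow\cV_t(K)$, $K\leftarrow\cG_t(P)$
\STATE set $P_t\leftarrow P$ and $K_{t+1}\leftarrow K$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm of~\cite{AGL} has $\tau=0$ and $\ell_t=1$, except in one reset round $t^\star$ where it may take more steps. It takes as a parameter a bound $\nu\ge\mu$ on the iterates, and its formula for $t^\star$ gives $t^\star\ge16\|B\|\sigma/\mu$. Both of our plants have $\|B\|=1$, so $t^\star\ge16n$.

\begin{lemma}\label{lem:basic}
For all $t\ge1$, the gain $K_t$ is stable, and
\begin{gather}
\bar Q_t\preceq P_t\preceq\cV_t(K_t),\label{eq:b1}\\
\cL_t(K_{t+1},P_t)=\cT_t(P_t)\preceq P_t,\label{eq:b2}\\
P_{t+1}\preceq\cV_{t+1}(K_{t+1})\preceq\beta_{t+1}\cT_t(P_t).\label{eq:b3}
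\end{gather}
\end{lemma}

\begin{proof}
By induction, $P_t=\cV_t(K)$ for some stable $K$, and $K_{t+1}=\cG_t(P_t)$ is stable. Now \eqref{eq:hewer} gives \eqref{eq:b1} and \eqref{eq:b2}. The series for $\cV_t$ gives $\cV_{t+1}(K_{t+1})\preceq\beta_{t+1}\cV_t(K_{t+1})$, and \eqref{eq:hewer} then gives \eqref{eq:b3}.
\end{proof}

\section{Main Results}

The first theorem concerns a stable, fully actuated plant whose coordinates are decoupled.

\begin{theorem}\label{thm:main}
Let $n=m\ge2$, $A=\frac12I$ and $B=I$. Run Algorithm~\ref{alg} with $\tau=0$, any stable $K_1$ and any $\ell_t$.
\begin{enumerate}
\item[(a)] If $\chi\ge10^6$, there is an admissible cost sequence such that, for all $T\ge n+2$,
\[
\Reg(T)\ge\sigma\Big(\frac{\chi}{10^5}\Big)^{n-1}.
\]
\item[(b)] For every admissible sequence and all $t$, we have $J_t\le100n\sigma\chi^{n-1}$. Hence $\Reg(T)\le100nT\sigma\chi^{n-1}$.
\item[(c)] For every admissible sequence and all $t\ge2$, we have $\|P_t\|\le2\sigma^2/\mu$, and $A_t$ has spectral radius at most $\frac12$.
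\end{enumerate}
\end{theorem}

By (c), the boundedness assumption of~\cite{AGL} holds on this plant. Part (a) does not contradict their $O(\log T)$ bound. It shows that the term $\max_{t\le t^\star}\|X_t-\widehat X_t\|$ in that bound can be exponential, where $\widehat X_t$ is the steady-state covariance of $K_t$.

The comparator in our proof of (a) is a gain $gI$ with $0<g<\frac12$. Against that gain, the gradient algorithm of~\cite{Cohen} has regret $O(n^{5/2}\sigma\sqrt T)$ for $T\ge16n$. The online Riccati algorithm therefore exceeds this $\sqrt T$ guarantee up to a horizon that is exponential in $n$.

The second theorem exhibits a different failure, caused by stopping Newton's method early.

\begin{theorem}\label{thm:newton}
Let $1\le\ell\le n-1$, $\chi\ge16^\ell$ and $k=\lfloor(n-1)/\ell\rfloor$. There are a plant with $n$ states, $n-1$ inputs, $\|A\|=\frac12$ and $\|B\|=1$, and admissible costs with $Q_t=\mu I$ and $R_t$ diagonal, for which Algorithm~\ref{alg} with $\tau=0$ and $K_1=0$ behaves as follows.
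\begin{enumerate}
\item[(a)] If $\ell_t=\ell$ for $t\le k+1$, then both $\|P_{k+1}\|$ and $J_{k+1}$ are at least $\mu(\chi/16^\ell)^k$. Moreover, $\Reg(T)\ge\mu(\chi/16^\ell)^k-\frac43n\mu T$ for $T\ge k+1$.
\item[(b)] If $\ell_t=\infty$ for all $t$, then $\|P_t\|\le\frac43\mu$ and $J_t\le2\sigma$ for all $t$.
\item[(c)] For any $\ell_t$, and with any admissible $R_t$ in place of the given ones, $\|P_t\|\le66\mu\chi^{n-1}$ for all $t$.
\end{enumerate}
\end{theorem}

Since $k+1\le n<t^\star$, part (a) with $\ell=1$ applies to the algorithm of~\cite{AGL}, including its reset step.

We outline the proof of Theorem~\ref{thm:main} before giving it. Suppose the state is large in a direction $f$. The adversary makes $f$ expensive in the state cost. It also makes $f+\varepsilon f'$ expensive in the input cost, where $f'$ is a direction not yet used. The cheapest response cancels the state along $f$ and applies an input about $1/\varepsilon$ times larger along $f'$. The state is now larger and points along $f'$, and the adversary repeats the move.

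Lemma~\ref{lem:fresh} shows that the algorithm regards unused directions as cheap. Lemma~\ref{lem:amplify} proves the amplification, and Proposition~\ref{prop:lower} converts it into regret. The upper bound follows from Lemmas~\ref{lem:growth} and~\ref{lem:contract}. Scaling all costs and $\mu$ by a common factor leaves the gains unchanged, so we take $\mu=1$ in both proofs.

\subsection*{Proof of Theorem~\ref{thm:main}}

Throughout, $A=\frac12I$ and $B=I$. We allow any $\tau\ge0$ in the lemmas and in Proposition~\ref{prop:lower}.

\begin{lemma}\label{lem:contract}
For all $t\ge1$ and $y\in\real^n$, both $\|A_{t+1}y\|_{\bar R_t}$ and $\|K_{t+1}y\|_{\bar R_t}$ are at most $\frac12\|y\|_{\bar R_t}$.
\end{lemma}

\begin{proof}
We have $A_{t+1}=\frac12(\bar R_t+P_t)^{-1}\bar R_t$. Thus $\bar R_t^{1/2}A_{t+1}\bar R_t^{-1/2}$ is symmetric with spectrum in $[0,\frac12]$. The same holds with $K_{t+1}=\frac12I-A_{t+1}$ in place of $A_{t+1}$.
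\end{proof}

\noindent{\bf The cost sequence.}
Fix an integer $k$ such that
\begin{equation}\label{eq:k}
2\le k\le n,\qquad c\ge3\cdot10^5(\tau+k).
\end{equation}
Let $Q_1=R_1=I$. Whatever $K_1$ is, the gain $K_2=\frac12(I+P_1)^{-1}P_1$ is symmetric with spectrum in $[0,\frac12]$. Let $f_2,\dots,f_{k+1}$ be orthonormal eigenvectors of $K_2$. Put $h=c/2$ and
\[
\varepsilon_t=\sqrt{60N_t/h},\qquad v_t=f_t+\varepsilon_tf_{t+1}\quad(2\le t\le k),\qquad v_{k+1}=f_{k+1}.
\]
By \eqref{eq:k}, $\varepsilon_t\le1/50$. Define
\[
Q_t=I+hf_tf_t^\top,\quad R_t=I+hv_tv_t^\top\quad(2\le t\le k),\qquad Q_{k+2}=I+hf_{k+1}f_{k+1}^\top,
\]
and let every other cost matrix be $I$. All traces are at most $n+2h=\sigma$, so the sequence is admissible.

\begin{lemma}\label{lem:fresh}
For $2\le t\le k$,
\begin{equation}\label{eq:fresh}
P_t\succeq\bar Q_t\qquad\text{and}\qquad f_{t+1}^\top P_tf_{t+1}\le f_{t+1}^\top\big(2\bar Q_t+\tfrac14\bar R_t\big)f_{t+1}.
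\end{equation}
\end{lemma}

\begin{proof}
The first inequality is in \eqref{eq:b1}. For the second, we claim that for $t+1\le j\le k+1$ the gain $K_t$ commutes with $f_jf_j^\top$, and $K_tf_j=gf_j$ for some $g\in[0,\frac12]$.

The claim holds for $t=2$. Suppose it holds for $t$, and let $j\ge t+2$. Then $\bar Q_t$ and $\bar R_t$ also commute with $f_jf_j^\top$. This property is preserved by sums, products, transposes, inverses and limits, so $P_t$ and $K_{t+1}$ have it too. With $p=f_j^\top P_tf_j$ we get $K_{t+1}f_j=\frac{p}{2(1+p)}f_j$, which proves the claim.

Now take $f=f_{t+1}$, with $K_tf=gf$. By \eqref{eq:b1},
\[
f^\top P_tf\le f^\top\cV_t(K_t)f=\frac{f^\top\bar Q_tf+g^2f^\top\bar R_tf}{1-(\frac12-g)^2}.
\]
The denominator is at least $\frac34$. It is also at least $4g^2$, because the convex function $4g^2+(\frac12-g)^2$ is at most $1$ at $g=0$ and at $g=\frac12$.
\end{proof}

We follow the effect of the component of $w_2$ along $f_2$. Define
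\[
y_2=f_2,\qquad y_{t+1}=A_{t+1}y_t,\qquad a_t=v_t^\top y_t,\qquad D_t=N_tI+h\sum_{s=2}^{t-1}v_sv_s^\top.
\]

\begin{lemma}\label{lem:amplify}
We have $a_2=1$, and $a_{t+1}\ge0.12\,a_t/\varepsilon_t$ for $2\le t\le k$.
\end{lemma}

\begin{proof}
We prove this by induction, together with the invariant
\begin{equation}\label{eq:inv}
a_t>0,\qquad \|y_t\|_{D_t}^2\le ha_t^2/64.
\end{equation}
For $t=2$ we have $a_2=1$ and $\|y_2\|_{D_2}^2=N_2\le h/64$. Assume \eqref{eq:inv} for some $t\le k$, and drop the index $t$ from $a,y,v,\varepsilon,N,D$.

Since $N\bar R_t=D+hvv^\top$, the input $u=-K_{t+1}y$ minimizes
\[
\Psi(u')=\|u'\|_D^2+h(v^\top u')^2+N\|\tfrac12y+u'\|_{P_t}^2.
\]
Write $z=\frac12y+u=y_{t+1}$.

We first bound the minimum from above. We have $\|f_{t+1}\|_D^2=N$ and $h\varepsilon^2=60N$. So \eqref{eq:fresh} gives
\[
N\|f_{t+1}\|_{P_t}^2\le2N+\tfrac14(N+h\varepsilon^2)\le18N.
\]
Take $u'=\alpha f_{t+1}-\frac12y$ with $\alpha=3a/(8\varepsilon)$. Then $v^\top u'=-a/8$, and
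\begin{equation}\label{eq:test}
\Psi(u)\le\Psi(u')\le\Big(2N\alpha^2+\frac12\|y\|_D^2\Big)+\frac{ha^2}{64}+18N\alpha^2\le\frac9{128}ha^2.
\end{equation}
The last step uses \eqref{eq:inv} and $20N\alpha^2=\frac13h\varepsilon^2\alpha^2=\frac3{64}ha^2$.

In the other direction, $NP_t\succeq N\bar Q_t\succeq NI+hf_tf_t^\top$, so
\begin{equation}\label{eq:low}
\Psi(u)\ge h(v^\top u)^2+h(f_t^\top z)^2+N\|z\|^2.
\end{equation}
Write $v_{t+1}=f_{t+1}+\zeta$, where $\|\zeta\|\le1/50$. From $v^\top u=f_t^\top z+\varepsilon f_{t+1}^\top z-a/2$ we obtain
\[
\varepsilon a_{t+1}-\frac a2=v^\top u-f_t^\top z+\varepsilon\zeta^\top z.
\]
The Cauchy--Schwarz inequality, with \eqref{eq:low} and \eqref{eq:test}, gives
\[
\Big(\varepsilon a_{t+1}-\frac a2\Big)^2\le\Psi(u)\Big(\frac2h+\frac{\varepsilon^2\|\zeta\|^2}N\Big)
\le\frac9{128}\Big(2+\frac{60}{2500}\Big)a^2<(0.38a)^2.
\]
Hence $a_{t+1}\ge0.12\,a/\varepsilon\ge6a$.

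It remains to restore \eqref{eq:inv}. We have $D_{t+1}=N\bar R_t+I\preceq2N\bar R_t$. By Lemma~\ref{lem:contract},
\[
\|z\|_{D_{t+1}}^2\le\frac12\big(\|y\|_D^2+ha^2\big)\le\frac{65}{128}ha^2\le\frac{65}{128\cdot36}ha_{t+1}^2\le\frac{ha_{t+1}^2}{64}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
Let $A=\frac12I$ and $B=I$, and suppose that \eqref{eq:k} holds. For any stable $K_1$ and any $\ell_t$, there is an admissible cost sequence on which Algorithm~\ref{alg} satisfies, for all $T\ge k+2$,
\[
\Reg(T)\ge\frac{\mu c}2\prod_{t=2}^k\frac{c}{10^4(\tau+t)}-4\sigma k.
\]
\end{proposition}

\begin{proof}
Use the sequence above, with $\mu=1$. The gains are deterministic, and $x_{k+2}$ is the sum of $A_{k+1}\cdots A_3w_2$ and an independent centered vector. Hence $X_{k+2}\succeq y_{k+1}y_{k+1}^\top$. Since $(0.12/\varepsilon_t)^2\ge c/(10^4N_t)$, Lemma~\ref{lem:amplify} gives
\[
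J_{k+2}\ge ha_{k+1}^2\ge\frac c2\prod_{t=2}^k\frac c{10^4N_t}.
\]

We next show that this loss is not recovered in the remaining $L=T-k-2$ rounds, where both cost matrices are $I$. Let $\phi(p)=1+\frac p{4(1+p)}$, $p_0=0$ and $p_{j+1}=\phi(p_j)$. The positive fixed point of $\phi$ is $p_*=(1+\sqrt{65})/8<8/7$. Since $0\le\phi'\le\frac14$ on $[0,\infty)$, we have $p_*-p_j\le4^{-j}p_*$. By dynamic programming, any causal controller pays at least
\[
n\sum_{j<L}p_j\ge np_*\big(L-\tfrac43\big)
\]
in these rounds, whatever its starting state.

Compare with the gain $gI$, where $g=\frac{p_*}{2(1+p_*)}$, so that $p_*=(1+g^2)/(1-(\frac12-g)^2)$. Its state covariance is at most $I/(1-(\frac12-g)^2)$. Hence $J_t(gI)\le p_*\max\{\Tr Q_t,\Tr R_t\}$, and its total cost is at most $p_*\sigma(k+2)+np_*L$. Using $n\le\sigma$ and $k\ge2$, we conclude that
\[
\Reg(T)\ge J_{k+2}-p_*\sigma\big(k+\tfrac{10}3\big)\ge J_{k+2}-4\sigma k.\qedhere
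\]
\end{proof}

\noindent{\bf Part (a).}
With $\tau=0$ and $\chi\ge10^6$, condition \eqref{eq:k} holds for $k=n$. The product in Proposition~\ref{prop:lower} is at least $Z=((\chi-1)/10^4)^{n-1}$. We have
\[
c/2\ge0.49\sigma,\qquad Z\ge99^{n-1}\ge40n,\qquad Z\ge9(\chi/10^5)^{n-1}.
\]
Thus $\Reg(T)\ge0.39\sigma Z\ge\sigma(\chi/10^5)^{n-1}$.

\medskip\noindent{\bf Part (b).}
We have $J_1=0$. For $t\ge2$, the state $x_t=\sum_{s=1}^{t-1}A_{t-1}\cdots A_{s+1}w_s$ is a sum of independent centered terms. Applying Lemma~\ref{lem:contract} and the inequality $\bar R_j\preceq\beta_j^R\bar R_{j-1}$ alternately, we get
\begin{equation}\label{eq:state}
\E\|x_t\|_{\bar R_{t-1}}^2\le\sum_{s=1}^{t-1}4^{-(t-1-s)}\,\beta^R_{s+1}\cdots\beta^R_{t-1}\,\Tr\bar R_s.
\end{equation}
Use $\Tr\bar R_s\le n\|\bar R_s\|$ and the first inequality of Lemma~\ref{lem:growth} with $\delta=1$. This gives
\[
\E\|x_t\|_{\bar R_{t-1}}^2\le n\det\bar R_{t-1}\sum_{i\ge0}(i+1)e^{i+1}4^{-i}\le27n\det\bar R_{t-1}.
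\]
Lemma~\ref{lem:contract} also bounds the input, so
\[
J_t\le\sigma\,\E\big[\|x_t\|^2+\|u_t\|^2\big]\le\frac54\cdot27\,n\sigma\,\frac{\det\bar R_{t-1}}{\lambda_{\min}(\bar R_{t-1})}.
\]
The last quotient is a product of $n-1$ eigenvalues whose sum is at most $n\chi$. It is therefore at most $(n\chi/(n-1))^{n-1}\le e\chi^{n-1}$. Finally, $\frac54\cdot27e<100$.

\medskip\noindent{\bf Part (c).}
Taking $K=\frac12I$ in \eqref{eq:min} gives
\begin{equation}\label{eq:deadbeat}
\cT_t(P)\preceq\bar Q_t+\tfrac14\bar R_t\qquad\text{for all }P\succeq0.
\end{equation}
By \eqref{eq:b3} and \eqref{eq:beta}, $\|P_t\|\le\frac54\sigma^2$ for $t\ge2$. Lemma~\ref{lem:contract} bounds the spectral radius. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{corollary}\label{cor}
Let $n\ge2$, $A=\frac12I$ and $B=I$.
\begin{enumerate}
\item[(a)] For every $\chi>1$ there is $\eta>0$ such that, for all large $n$ and all $T\ge n+2$, Algorithm~\ref{alg} with $\tau=0$ has worst-case regret at least $\sigma e^{\eta n}$.
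\item[(b)] If $\tau+n\le c/(3\cdot10^5)$, the worst-case regret is at least $\frac12\mu c\,30^{n-1}-4\sigma n$ for $T\ge n+2$. If $\tau\ge\sigma/\mu$, then $J_t\le3\sigma^2/\mu$ for all $t$ and all admissible costs.
\item[(c)] Let $K_{t+1}=\Phi(\bar Q_t,\bar R_t)$ for a fixed function $\Phi$, with $\tau=0$. If this rule has regret $o(T)$ on every constant admissible sequence, then Theorem~\ref{thm:main}(a) holds for it.
\end{enumerate}
\end{corollary}

\begin{proof}
Under \eqref{eq:k}, each factor in the product of Proposition~\ref{prop:lower} is at least $30$. For (a), take $k=\min\{n,\lfloor c/(3\cdot10^5)\rfloor\}$, which is of order $n$, and note that $\mu c=\sigma(1-1/\chi)$.

For the first claim of (b), take $k=n$. If $\tau\ge\sigma/\mu$, then $\beta_t\le2$ by \eqref{eq:beta}. The right side of \eqref{eq:state} is then at most $2\sigma$, and $J_t\le\frac54(\sigma/\mu)\cdot2\sigma$.

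For (c), consider a constant sequence $(Q,R)$ with Riccati solution $P^\star$ and optimal gain $K^\star$. The rule plays $K=\Phi(Q,R)$ from round $2$ on. If $K$ is not stable, then $J_t\to\infty$. If $K$ is stable, completing the square gives $\lim_tJ_t\ge\Tr P^\star+\mu\|K-K^\star\|^2$. Since $J_t(K^\star)\le\Tr P^\star$, sublinear regret forces $K=K^\star$. Averages of admissible costs are admissible, so the rule is follow the leader from round $2$ on. The gain in round $1$ is irrelevant because $x_1=0$.
\end{proof}

\begin{remark}[Other Riccati updates]\label{rem:other}
Apart from Lemma~\ref{lem:fresh}, the proofs of Theorem~\ref{thm:main}(a) and (b) use only that $K_{t+1}=\cG_t(P_t)$ for deterministic matrices $P_t\succeq0$. They therefore apply to any such rule that satisfies \eqref{eq:fresh}. In two cases, \eqref{eq:fresh} holds for every choice of orthonormal $f_j$.

The first is $P_t=\cT_t(P_t')$ with any $P_t'\succeq0$, by \eqref{eq:deadbeat}. This covers the Riccati difference update. It also covers receding horizon control on the averaged costs, with horizon at least two and any positive semidefinite terminal weight. The second is an inexact solve with $\bar Q_t\preceq P_t\preceq\frac32P_t^\star$, because $P_t^\star\preceq\cV_t(0)=\frac43\bar Q_t$.
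\end{remark}

\subsection*{Proof of Theorem~\ref{thm:newton}}

Here the adversary raises the price of an input that the current gain uses heavily. The next evaluation then overstates the value of one state. The algorithm avoids that state by using a weaker input much more heavily, and the adversary raises the price of that input in turn.

\medskip\noindent{\bf The plant.}
For numbers $b_i\in(0,1]$ chosen below, let
\[
Ae_1=0,\qquad Ae_{i+1}=\tfrac12e_i,\qquad Be_i=b_ie_i\qquad(1\le i\le n-1).
\]
Call $K$ a \emph{chain gain} if $Ke_1=0$ and $Ke_{i+1}=g_ie_i$ for some numbers $g_i$. Then $A-BK$ is nilpotent, so $K$ is stable. Suppose $\bar Q_t=I$ and $\bar R_t=\operatorname{diag}(r_i)$. Direct substitution shows that $\cV_t(K)=\operatorname{diag}(p_i)$, and that $\cG_t(\cV_t(K))$ is a chain gain with entries $g_i'$, where
\begin{equation}\label{eq:chain}
p_1=1,\qquad p_{i+1}=1+r_ig_i^2+\big(\tfrac12-b_ig_i\big)^2p_i,\qquad g_i'=\frac{b_ip_i}{2(r_i+b_i^2p_i)}.
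\end{equation}
Since $K_1=0$ is a chain gain, all gains computed under such costs are chain gains.

For $2\le t\le k+1$ put $j_t=(t-2)\ell+1$. Define $\pi_1=1$ and, for $1\le j\le k\ell$,
\[
\pi_{j+1}=\begin{cases}\chi\pi_j/16&\text{if }j\in\{j_2,\dots,j_{k+1}\},\\ \pi_j/16&\text{otherwise.}\end{cases}
\]
Then $\pi_{k\ell+1}=(\chi/16^\ell)^k$, and every $\pi_j\ge1$ because $\chi\ge16^\ell$. Set $b_j=\pi_j^{-1/2}$ for $j\le k\ell$, and $b_j=1$ for the remaining $j$. Thus $\|B\|=1$.

\medskip\noindent{\bf The cost sequence.}
Let $R_t=I+c\,e_{j_t}e_{j_t}^\top$ for $2\le t\le k+1$, and let every other cost matrix be $I$. These costs are admissible.

\medskip\noindent{\bf Part (a).}
Number the Newton--Hewer steps so that step $1$ is the last step of round $1$. For $2\le t\le k+1$, round $t$ then consists of steps $j_t+1,\dots,j_t+\ell$. We claim that the matrix evaluated in step $j$ has $p_j\ge\pi_j$, for $1\le j\le k\ell+1$.

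For $j=1$ this is clear. Suppose it holds for some $j\le k\ell$. During step $j$ the price of input $j$ has not been raised, so $r_j=1$. Since $b_j^2p_j\ge1$, \eqref{eq:chain} shows that the gain produced in step $j$ has $g_j\ge1/(4b_j)$. That is,
\begin{equation}\label{eq:gain}
g_j^2\ge\pi_j/16.
\end{equation}
Step $j+1$ therefore gives $p_{j+1}\ge r_j\pi_j/16$, with the value $r_j\ge1$ in force during that step. If $j=j_t$, then step $j+1$ lies in round $t\le n$, and $r_j=1+c/t\ge\chi$. In either case $p_{j+1}\ge\pi_{j+1}$, which proves the claim.

The matrix $P_{k+1}$ is evaluated in step $k\ell+1$, so $\|P_{k+1}\|\ge\pi_{k\ell+1}$. The gain $K_{k+1}$ is produced in step $j=j_{k+1}$, and $X_{k+1}\succeq I$. By \eqref{eq:gain},
\[
J_{k+1}\ge(1+c)g_j^2\ge\chi\pi_j/16=\pi_{j+1}\ge\pi_{k\ell+1}.
\]
The zero gain keeps the state covariance below $\frac43I$ and pays at most $\frac43n$ per round. This gives the regret bound.

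\medskip\noindent{\bf Part (b).}
We have $P_t^\star\preceq\cV_t(0)\preceq\frac43I$, and $P_t^\star$ is diagonal because it is a limit of diagonal matrices. By \eqref{eq:chain}, the entries of each gain satisfy $0\le b_ig_i\le\frac12$ and $g_i^2\le p_i/16\le\frac1{12}$. Hence $\|A_t\|\le\frac12$, $X_t\preceq\frac43I$, and $J_t\le\frac43(\sigma+\sigma/12)\le2\sigma$.

\medskip\noindent{\bf Part (c).}
Proposition~\ref{prop:upper}(a) in the Appendix, with $m=n-1$, gives
\[
\|P_t\|\le24\Big(\frac{n\chi}{n-1}\Big)^{n-1}\le24e\,\chi^{n-1}\le66\chi^{n-1}.
\]
This completes the proof of Theorem~\ref{thm:newton}.\qed

\section{A Numerical Example}

Theorem~\ref{thm:newton} already gives a large effect at moderate parameter values. The numbers below come from its proof, not from a simulation. Take $n=10$, $\ell=1$, $\mu=1$ and $\sigma=1600$, so that $\chi=160$. The plant is
\[
x_{t+1}(j)=\tfrac12x_t(j+1)+10^{-(j-1)/2}u_t(j)+w_t(j)\quad(1\le j\le9),\qquad x_{t+1}(10)=w_t(10).
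\]
All cost matrices are $I$, except that $R_t=I+1590\,e_{t-1}e_{t-1}^\top$ for $t=2,\dots,10$. The zero gain pays less than $14$ per round, and follow the leader pays at most $3200$ per round. The algorithm of~\cite{AGL}, started from $K_1=0$, has $\|P_{10}\|\ge10^9$ and pays at least $10^9$ in round $10$.

Weak actuators are necessary for this effect on the delay line. If $A=BK$ for some $K$, then \eqref{eq:min}, \eqref{eq:beta} and \eqref{eq:b3} give $\|P_t\|\le(1+\|K\|^2)\sigma^2/\mu$ for $t\ge2$. On the delay line there is such a $K$ with $\|K\|=1/(2\min_jb_j)$.

\appendix
\section{Appendix}

We collect upper bounds that limit how much worse other examples can be. Following~\cite{Cohen}, a gain $K$ is \emph{$(\kappa,\gamma)$-strongly stable}, for $0<\gamma\le1$, if $\|K\|\le\kappa$ and $A-BK=HLH^{-1}$ with $\|L\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$. Then $\kappa\ge1$ and $\|(A-BK)^i\|\le\kappa(1-\gamma)^i$. Put
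\[
\Gamma(\delta)=\Big(\frac\sigma{\delta n\mu}\Big)^n\Big(\frac\sigma{\delta m\mu}\Big)^m.
\]

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies the following for all $t$.
\begin{enumerate}
\item[(a)] If $\|A\|\le\frac12$, $K_1=0$ and $Q_s=\mu I$ for all $s$, then $\|P_t\|\le24\mu\,(\sigma/(m\mu))^m$.
\item[(b)] If $\|A\|\le\frac12$, $K_1=0$ and $\ell_s\ge\log_4(2\sigma/\mu)$ for all $s$, then $\|P_t\|\le7\sigma$.
\item[(c)] If $K_1$ is $(\kappa,\gamma)$-strongly stable, then
\[
\|P_t\|\le\frac{30\kappa^4\sigma}\gamma\,\Gamma(\gamma/2),\qquad
J_t\le\frac{15nt\kappa^4\sigma^2}{\gamma\mu}\,\Gamma(1/t).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $C=\sup_s\|\bar Q_s+K_1^\top\bar R_sK_1\|$. By \eqref{eq:b3} and \eqref{eq:min}, $P_t\preceq\beta_t(CI+A_1^\top P_{t-1}A_1)$ for $t\ge2$. Also $P_1\preceq C\sum_{i\ge0}(A_1^i)^\top A_1^i$. Recalling that $\beta_j=1$ for $j\le1$, we obtain
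\begin{equation}\label{eq:unroll}
\|P_t\|\le C\sum_{i\ge0}\|A_1^i\|^2\,\beta_{t-i}\cdots\beta_t.
\end{equation}
The $i$th product has at most $i+1$ factors with index at least $2$.

(a) Here $C=\mu$ and $\beta_j=\beta_j^R$ for $j\ge2$. Lemma~\ref{lem:growth} with $\delta=1$ bounds the $i$th product by $e^{i+2}(\sigma/(m\mu))^m$. The claim follows from $\sum_{i\ge0}4^{-i}e^{i+2}<24$.

(b) By \eqref{eq:b3}, \eqref{eq:beta}, and \eqref{eq:min} with $K=0$, the first matrix evaluated in round $t\ge2$ has norm at most $(\sigma/\mu)(\sigma+\|P_{t-1}\|/4)$. By \eqref{eq:hewer}, each further step turns a bound $p$ into $\sigma+p/4$. Hence
\[
\|P_t\|\le\frac43\sigma+4^{1-\ell_t}\frac\sigma\mu\Big(\sigma+\frac{\|P_{t-1}\|}4\Big)\le\frac{10}3\sigma+\frac{\|P_{t-1}\|}2.
\]
Since $\|P_1\|\le\frac43\sigma$, the claim follows by induction.

(c) Here $C\le2\kappa^2\sigma$. Use $\beta_j\le\beta_j^Q\beta_j^R$ and apply Lemma~\ref{lem:growth} to both sequences with $\delta=\gamma/2$. The $i$th product in \eqref{eq:unroll} is then at most $e^{\gamma(i+2)}\Gamma(\gamma/2)$. The bound on $\|P_t\|$ follows from $\|A_1^i\|^2\le\kappa^2e^{-2\gamma i}$, $\sum_{i\ge0}e^{-\gamma i}\le2/\gamma$ and $4e^2<30$.

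For the cost, $J_1=0$. For $t\ge2$ let $U_t=\E\|x_t\|_{P_{t-1}}^2$, so that $U_2=\Tr P_1$. By \eqref{eq:b2} and \eqref{eq:b3}, we have $P_t\preceq\beta_tP_{t-1}$ and $A_t^\top P_{t-1}A_t\preceq P_{t-1}$. Therefore
\[
U_{t+1}\le\beta_tU_t+\Tr P_t\le\beta_tU_t+\beta_2\cdots\beta_t\Tr P_1,
\]
and by induction $U_t\le(t-1)\beta_2\cdots\beta_{t-1}\Tr P_1$. Lemma~\ref{lem:growth} with $\delta=1/t$ bounds this product by $e^2\Gamma(1/t)$. Also $\Tr P_1\le2n\kappa^4\sigma/\gamma$. Finally, \eqref{eq:b2} gives $\mu(I+K_t^\top K_t)\preceq P_{t-1}$, so $J_t\le(\sigma/\mu)U_t$. The claim follows from $2e^2<15$.
\end{proof}

\begin{remark}
Consider plants with $\|A\|\le\frac12$, with $K_1=0$ and $\tau=0$. If $1\le\ell\le\log_{16}(\chi/2)$, Theorem~\ref{thm:newton} shows that $\ell$ steps per round allow $\|P_t\|\ge\mu\,2^{\lfloor(n-1)/\ell\rfloor}$. If $\ell\ge\log_4(2n\chi)$, Proposition~\ref{prop:upper}(b) gives $\|P_t\|\le7\sigma$. When $\chi=n$, for example, $\Theta(\log n)$ steps per round are thus necessary and sufficient to keep the iterates polynomially bounded. By Theorem~\ref{thm:main}, no number of steps keeps the regret polynomially bounded.
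\end{remark}

\end{document}
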